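# Parameter-Efficient Graph Transformers Cannot Beat Electric Flow at Maximum Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

Cheng, Carin and Sra introduced a linear graph Transformer whose parameter count is independent of the graph, and showed that it solves electric flow. We ask how well this model can estimate a *maximum* flow, when its answer is read at the terminals or after sum pooling. We allow unlimited depth and width, and any increasing bijection for turning capacities into conductances. The optimal approximation ratio is $\Theta(n^{2/3}\log^{1/3}n)$ on graphs with $n$ vertices and $\Theta(\sqrt d)$ on graphs with $d$ edges. A single electric flow attains each bound.

The lower bounds follow from a theorem about Laplacians. Every weighted graph can be enlarged by a constant factor, without losing flow, so that it shares its eigenvalues and its eigenvector entries at the terminals with a graph that has a four-edge bottleneck. The proof uses techniques from Anderson localization.

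## 1 Introduction

Linear attention can carry out numerical linear algebra on a graph. Cheng et al. (2025) gave weights with which a linear Transformer, reading an incidence matrix, computes electric flows, heat kernels and Laplacian eigenvectors. They also proposed a *parameter-efficient* version that treats all edges alike and still realizes these constructions.

Electric flow is a standard route to maximum flow. Christiano et al. (2011) compute an electric flow, raise the resistances of congested edges, and repeat. One might expect a deep Transformer to gain something similar from its later layers. It can rewrite its incidence matrix, and it can apply any polynomial of the Laplacian to the demand vector, so it has access to far more than the effective resistance.

We show that in the worst case this extra information is worth only a constant factor. The obstruction is exact: there are graphs with very different maximum flows on which the model gives the same answer for every choice of weights.

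### 1.1 Summary of Contributions

1. Lemma 1 shows that the model cannot separate **terminal-cospectral** graphs, which have the same Laplacian eigenvalues and the same eigenvector entries at the source and sink.
2. Lemma 3 bounds the ratio achieved by one electric flow. In terms of $n$, the best resistance for an edge of capacity $u$ turns out to be $u^{-3/2}$.
3. Theorem 4 shows that **the maximum flow of any graph can be hidden** in a terminal-cospectral pair of proportional size. Theorem 8 deduces the **matching lower bounds** in Table 1.
4. Lemma 9 gives a polynomial lower bound for unit capacities. Lemma 10 shows that the unrestricted linear Transformer has no such barrier.

| Resistance of an edge | Size | One electric flow | Lower bound, any depth and width |
|---|---|---|---|
| $1/u$ | $n$ vertices | $O(n)$ | $\Omega(n)$ |
| best encoding | $d$ edges | $O(\sqrt d)$ | $\Omega(\sqrt d)$ |
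| best encoding | $n$ vertices | $O(n^{2/3}\log^{1/3}n)$ | $\Omega(n^{2/3}\log^{1/3}n)$ |

*Table 1: Approximation ratios for the value of the maximum flow.*

### 1.2 Related Work

Gatmiry et al. (2024) and Lutz et al. (2025) study the depth that linear attention needs for linear systems. Vladymyrov et al. (2024) show that a linear Transformer maintains a linear model of its input at every layer. The fact behind their result, that tokens interact only through second moments, also underlies Lemma 1. Bechler-Speicher et al. (2026) compare graph tokenizations, and Wittig et al. (2026) ask which algorithms graph neural networks can learn.

The $\sqrt d$ guarantee for one electric flow is the standard first step of Christiano et al. (2011). The exponent $2/3$ is familiar from the layer counting of Even and Tarjan (1975), and the third bound in Lemma 3 is a weighted relative of that argument. Haemers (2020) constructed cospectral regular graphs with different connectivities. We know of no earlier sharp bound on how far apart the maximum flows of terminal-cospectral graphs can be.

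Our proof borrows from two other subjects. Realizing a rational function one partial fraction at a time is classical circuit synthesis (Foster, 1924; see Fialkow and Gerst, 1952, for transfer functions). From localization theory we take fractional moments (Aizenman and Molchanov, 1993), and the principle that at each energy one of two blocks is non-resonant (von Dreifus and Klein, 1989).

## 2 Preliminaries and Notation

### 2.1 Graphs

A graph $\mathcal G$ is simple and connected. It has $n$ vertices, $d$ edges, two terminals $s\neq t$, and capacities $u_e>0$. Its maximum $s$–$t$ flow is $F(\mathcal G)$.

An *encoding* is an increasing bijection $h$ of $(0,\infty)$, with inverse $g$. It gives edge $e$ the conductance $w_e=h(u_e)$, so we may specify a graph by its conductances. The incidence matrix $B$ has a column $\sqrt{w_e}(\mathbf e_i-\mathbf e_j)$ for each edge $e=ij$, and $\mathcal L=BB^\top$.

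The *potential* $\phi$ minimizes the energy $\mathcal E(f)=f^\top\mathcal Lf$ subject to $\phi_s=1$ and $\phi_t=0$. The minimum is the *effective conductance* $C(\mathcal G)$. It equals $1/(\psi^\top\mathcal L^\dagger\psi)$, where $\psi=\mathbf e_s-\mathbf e_t$.

Non-terminal vertices are *interior*. Let $M$ be the interior block of $\mathcal L$, and let $b$ and $c$ list the conductances from interior vertices to $s$ and to $t$. The *response matrix* and the *transfer function* are
$$\Sigma(z)=\mathcal L_{\{s,t\},\{s,t\}}-[b,c]^\top(M-z)^{-1}[b,c],\qquad y(z)=-\Sigma_{st}(z).$$
Both add when graphs are joined in parallel.

### 2.2 Linear Transformer

The parameter-efficient Transformer (Cheng et al., 2025, Section 5) starts from $B_0=B$ and features $\Phi_0\in\mathbb R^{n\times k}$. It has scalar weights $\alpha$ and $k\times k$ weights $W$, and evolves by
$$
\begin{aligned}
S_l&=\alpha_l^Q\alpha_l^KB_lB_l^\top+\Phi_l(W_l^Q)^\top W_l^K\Phi_l^\top,\\
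B_{l+1}^\top&=(1+\alpha^R_l)B_l^\top+\alpha_l^VB_l^\top S_l,\\
\Phi_{l+1}^\top&=(I+W_l^R)\Phi_l^\top+W_l^V\Phi_l^\top S_l .
\end{aligned}\tag{1}
$$

We take $\Phi_0=[\mathbf e_s,\mathbf e_t,\mathbf 1]\Theta$ for any $\Theta\in\mathbb R^{3\times k}$. This is the most general fixed input that treats interior vertices alike, and it includes the demand $\psi$. After $L$ layers, the estimate $\hat F$ may be an arbitrary function of the two terminal rows of $\Phi_L$, the pooled vector $\Phi_L^\top\mathbf 1$, and $\Phi_L^\top\Phi_L$.

Fix upper bounds on the graph size, and an encoding, which may depend on those bounds. A ratio $\rho$ is *attainable* if, for every $\kappa\ge1$, some Transformer satisfies $\hat F\le F\le\rho\hat F$ on all graphs of that size with capacities in $[1/\kappa,\kappa]$. Depth, width and weights are unrestricted.

## 3 What the Transformer Can See

Two graphs are *terminal-cospectral* if $\mathcal L'=U\mathcal LU^\top$ for an orthogonal matrix $U$ that fixes $\mathbf e_s$ and $\mathbf e_t$.

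**Lemma 1 (Invariance).** *Every Transformer (1) returns the same estimate on two terminal-cospectral graphs.*

**Lemma 2 (A test for terminal-cospectrality).** *Two graphs with the same $\det(M-z)$ and the same $\Sigma(z)$ are terminal-cospectral.*

**Discussion.** Both proofs are in Appendix A. Lemma 1 remains true if each layer normalizes the columns of $\Phi_l$, or the Frobenius norms of $B_l$ and $\Phi_l$. If independent standard Gaussian columns are appended to $\Phi_0$, the two estimates have the same distribution.

## 4 Estimating Maximum Flow with One Electric Flow

**Lemma 3 (The electric estimate).** *For every convex encoding, $g(C)\le F$. Moreover,*
$$
\frac{F}{g(C)}\le
\begin{cases}
12n & \text{if } h(u)=u,\\
\sqrt d & \text{if } h(u)=u^2,\\
9n^{2/3}\ln^{1/3}(2n) & \text{if } h(u)=u^{3/2}.
\end{cases}
$$
*In each case, twice this ratio is attainable with $k=2$.*

**Discussion.** The Transformer is the gradient descent construction of Cheng et al. (2025, Lemma 1). The first encoding does badly on long paths, and the second on dense bipartite graphs. The exponent $3/2$ balances the two. See Appendix B for the proof.

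## 5 The Transformer Cannot Do Better

### 5.1 Hiding a Maximum Flow

**Theorem 4 (Hiding).** *There is an absolute constant $K\ge2$ with the following property. Fix an encoding and $w>0$. Let $\mathcal H$ have $n$ vertices, $d$ edges and $C(\mathcal H)\le w/K$. Then there are terminal-cospectral graphs $\mathcal G^+$ and $\mathcal G^-$, each with at most $Kn$ vertices and $Kd$ edges, such that*

- *$F(\mathcal G^+)\ge F(\mathcal H)$;*
- *$\mathcal G^-$ has an $s$–$t$ cut of four edges, each of conductance at most $w$.*

The proof has three steps. The first makes the residues of the transfer function small.

**Lemma 5 (Localization).** *There is an absolute constant $A\ge1$ with the following property. Fix an encoding, and let $\mathcal H$ have $n$ vertices, $d$ edges and $C(\mathcal H)\le1$. There is a graph $\mathcal H_*$ with at most $An$ vertices and $Ad$ edges, with nonadjacent terminals and $F(\mathcal H_*)\ge F(\mathcal H)$, whose transfer function satisfies*
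$$y_*(z)=\sum_j\frac{\beta_j}{\lambda_j-z},\qquad \sum_j|\beta_j|\lambda_j^{\,i}\le An^{-i-1}\quad(-2\le i\le2).\tag{2}$$
*Here the $\lambda_j$ are the distinct eigenvalues of its interior block.*

**Discussion.** A uniform path of effective conductance one has $\sum_j|\beta_j|/\lambda_j$ of order $n$, because its eigenvectors reach both terminals. We place a constant number of copies of $\mathcal H$ in series, separate them by heavy clusters, and scale them so that they do not resonate. Flow still passes through the chain, but each high-frequency eigenvector almost misses one of the terminals.

The second step reproduces such a transfer function behind two edges.

**Lemma 6 (Realization behind a bottleneck).** *Let $\mathcal H_*$ be as in Lemma 5. There are graphs $\mathcal N^+$ and $\mathcal N^-$ with $O(n)$ vertices, $O(d)$ edges, nonadjacent terminals and equal transfer functions, such that $\mathcal N^+$ contains $\mathcal H_*$ with the same terminals, while in $\mathcal N^-$ the source has exactly two edges, each of conductance $5A$.*

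The third step matches the remaining spectral data. To *hang* a graph at a vertex, identify both of its terminals with that vertex and add the conductances of any parallel edges.

**Lemma 7 (Balancing).** *Let $\mathcal N^\pm$ have nonadjacent terminals and equal transfer functions. Form $\mathcal G^\pm$ by joining $\mathcal N^\pm$ in parallel with its reversal, and hanging one copy of $\mathcal N^\mp$ at each terminal. Then $\mathcal G^+$ and $\mathcal G^-$ are terminal-cospectral.*

### 5.2 The Optimal Ratios

**Theorem 8 (Electric flow is optimal).** *The following bounds hold with absolute constants.*

1. *For $h(u)=u$, every attainable ratio on graphs with at most $n$ vertices is $\Omega(n)$.*
2. *For every encoding, every attainable ratio on graphs with at most $d$ edges is $\Omega(\sqrt d)$.*
3. *For every encoding, every attainable ratio on graphs with at most $n$ vertices is $\Omega(n^{2/3}\log^{1/3}n)$.*
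4. *Let $h$ be convex, and let $\rho$ be attainable on graphs with at most $Kn$ vertices and $Kd$ edges. Then $g(C)\le F\le4K\rho\,g(C)$ on graphs with at most $n$ vertices and $d$ edges.*

**Discussion.** Parts 1–3 match Lemma 3. Part 4 says that the electric estimate is optimal, up to constant factors in the ratio and the graph size, for each convex encoding separately. Appendix C contains all proofs for this section.

## 6 Unit Capacities and the Unrestricted Transformer

Theorem 4 uses real weights, and we prove no polynomial bound on their range. A polynomial gap persists without weights.

**Lemma 9 (Unit capacities).** *For every $k\ge0$ there are terminal-cospectral unweighted graphs with $d=2\cdot32^k$ edges and maximum flows $12^k$ and $8^k$. The ratio of these flows is $\Omega(d^{0.116})$.*

The barrier comes from the constraints on the weights in (1). The unrestricted linear Transformer uses arbitrary matrices in the update
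$$Z\leftarrow Z+W^VZZ^\top(W^Q)^\top W^KZ+W^RZ .$$

**Lemma 10 (No barrier without the constraints).** *Fix an encoding, $n$, $d$, $\kappa$ and $\epsilon>0$. Some unrestricted linear Transformer with input $Z_0^\top=[B,\mathbf e_s,\mathbf e_t,0]$ outputs $F$ to within $\epsilon$ at the source token, for all graphs with $n$ vertices, $d$ edges and capacities in $[1/\kappa,\kappa]$.*

**Discussion.** The proofs are in Appendix D. Lemma 10 makes no claim about efficiency. For unit capacities, the optimal exponent of $d$ remains open between $0.116$ and $1/2$. The constant $K$ is very large. Our lower bounds do not cover vertex-specific trained inputs, degree normalization, or a nonlinearity applied to each vertex before pooling, since each of these breaks the symmetry in Lemma 1.

## A Proofs for Section 3

**Proof of Lemma 1.** The vector $U\mathbf 1$ lies in $\ker\mathcal L'$ and has entry $1$ at $s$, so $U\mathbf 1=\mathbf 1$. Hence the identities
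$$B_l'B_l'^\top=UB_lB_l^\top U^\top,\qquad\Phi_l'=U\Phi_l$$
hold for $l=0$. If they hold for $l$, then $S_l'=US_lU^\top$. Since $B_{l+1}=((1+\alpha_l^R)I+\alpha_l^VS_l^\top)B_l$, the first identity passes to $l+1$. The second does so by (1). Finally, multiplying $\Phi_L$ by $U$ changes none of the arguments of the readout. ∎

The norms mentioned in Section 3 are also unchanged by $U$, as is the law of a standard Gaussian column.

**Proof of Lemma 2.** Letting $z\to\infty$ shows that the terminal blocks of the two Laplacians agree. Let $P_\lambda$ be the spectral projections of $M$. The residue of $\Sigma$ at $\lambda$ determines the Gram matrix of $P_\lambda b$ and $P_\lambda c$. The $\lambda$-eigenspaces of $M$ and $M'$ have equal dimension, so some isometry between them sends these vectors to $P_\lambda'b'$ and $P'_\lambda c'$. Take the direct sum of these isometries and the identity on the terminals. ∎

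## B Proofs for Section 4

Write $\Delta_e=|\phi_i-\phi_j|$ for $e=ij$. If $\tau\in(0,1)$ is not a value of $\phi$, conservation of current gives
$$\sum_{e\text{ crosses }\tau}w_e\Delta_e=C.\tag{3}$$
Call $\tau$ *good* if $\#\{i:|\phi_i-\tau|<\delta\}\le24n\delta$ for every $\delta>0$. A good level is not a value of $\phi$.

**Fact 1.** *Every interval of length $1/3$ contains a good level.*

*Proof.* The other levels lie in the union of the open intervals, of radius $\delta$, that contain the potentials of more than $24n\delta$ vertices. By Vitali's covering lemma, any compact subset of this union is covered by the triples of finitely many disjoint such intervals. Their radii sum to at most $1/24$. So the union has measure at most $1/4$. ∎

**Proof of Lemma 3.** A convex encoding is superadditive. Using the indicator of a minimum cut as a test function gives $C\le\sum_{e\in\text{cut}}h(u_e)\le h(F)$.

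For $h(u)=u^2$, averaging over level cuts gives $F\le\sum_eu_e\Delta_e\le\sqrt{dC}$.

For the other cases, fix a good $\tau\in(0,1)$. An edge from the $i$-th vertex above $\tau$ to the $j$-th vertex below it has $\Delta_e\ge(i+j)/(24n)$. If $h(u)=u$, then (3) gives $F\le12nC$. If $h(u)=u^{3/2}$, Hölder's inequality over the crossing edges gives
$$F\le\Big(\sum u_e^{3/2}\Delta_e\Big)^{2/3}\Big(\sum\Delta_e^{-2}\Big)^{1/3}\le C^{2/3}(24n)^{2/3}\Big(\sum_{i,j\le n}(i+j)^{-2}\Big)^{1/3}.$$
The last sum is at most $\ln(2n)$, and $24^{2/3}<9$.

For the Transformer, take $\Phi_0=[\psi,0]$, $\alpha^Q=\alpha^K=1$, $W^V=\mathrm{diag}(0,-\delta)$ and $W^R=\delta\,\mathbf e_2\mathbf e_1^\top$, with all other weights zero. The second column evolves by $x\leftarrow x-\delta\mathcal Lx+\delta\psi$. For bounded size and $\kappa$, the nonzero Laplacian eigenvalues lie in a compact subset of $(0,\infty)$. So for small $\delta$, the difference $x_s-x_t$ tends to $1/C$ uniformly. With enough layers, $\hat F=g(1/(x_s-x_t))/\sqrt2$ loses at most a further factor of two. ∎

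## C Proofs for Section 5

All implied constants in this appendix are absolute.

### C.1 Localization

**Additional setup.** A *network* is a connected weighted multigraph with two terminals and a mass $m_i>0$ at each interior vertex. Interior functions carry the inner product $\langle f,f'\rangle=\sum_im_if_if_i'$. Let $M$ be the self-adjoint operator with $\langle f,Mf\rangle=\mathcal E(f)$ for $f$ vanishing at the terminals. We call its eigenvalues the spectrum of the network, and write $P_\lambda$ for its spectral projections.

Restrict $\phi$ to the interior, and put $\bar\phi=1-\phi$, $b=M\phi$ and $c=M\bar\phi$. Then $m_ib_i$ is the conductance from $i$ to $s$. With $\nu_\lambda=\langle P_\lambda\phi,\bar\phi\rangle$, the transfer function is
$$y(z)=w_{st}+\langle b,(M-z)^{-1}c\rangle=w_{st}+\sum_\lambda\frac{\lambda^2\nu_\lambda}{\lambda-z}=C+z\sum_\lambda\frac{\lambda\nu_\lambda}{\lambda-z}.\tag{4}$$
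For unit masses this agrees with Section 2.1. By Cauchy–Schwarz, $\sum_\lambda\|P_\lambda\phi\|\|P_\lambda\bar\phi\|$ is at most the total mass.

Let $\theta N$ be the network $N$ with all conductances multiplied by $\theta$. Its transfer function is $\theta y(z/\theta)$. Let $N*N'$ be the series composition whose junction $o$ has mass $1$. Eliminating the interiors of $N$ and $N'$ by Schur complements, and then eliminating $o$, gives
$$y_{N*N'}=y_N\,y_{N'}\,\Gamma,\qquad\Gamma(z)=\sum_j\frac{v_j(o)^2}{\lambda_j-z},\qquad\sum_jv_j(o)^2=1,\tag{5}$$
where $(v_j)$ is an orthonormal eigenbasis for $N*N'$.

We use the following identity of Boole (1857). For $a_j>0$ and real $\lambda_j$, the set of real $E$ with $|\sum_ja_j/(\lambda_j-E)|>x$ has measure $2\sum_ja_j/x$. Integrating the distribution function, and splitting real coefficients by sign, gives
$$\int_T^{2T}\Big|\sum_j\frac{a_j}{\lambda_j-E}\Big|^{1/2}dE\le4\Big(T\sum_j|a_j|\Big)^{1/2}.\tag{6}$$

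**Proof of Lemma 5.**

*Step 1: one section.* Let $x$ be the potential of $\mathcal H$. By Fact 1, choose good levels $\tau_1\in(0,1/3)$ and $\tau_2\in(2/3,1)$. Build a network $N_0$ as follows.

- Merge $\{x>\tau_2\}$ into $s$ and $\{x<\tau_1\}$ into $t$, deleting loops. Give these terminals the positions $\tau_2$ and $\tau_1$.
- Give every other vertex the position $x_i$ and the mass $1/n$.
- Add a path through all vertices in order of position. Each new edge has resistance $1/n$ plus the difference of the positions of its ends.

The added path has total resistance at most $2$.

Let $f$ be Lipschitz and constant on each side of $[\tau_1,\tau_2]$, and evaluate it at the positions. By Cauchy–Schwarz, an edge $e$ of $\mathcal H$ contributes at most $w_e\Delta_e\int f'^2$ to the energy, where the integral runs between the $x$-values of its ends. By (3), these contributions sum to at most $\int_{\tau_1}^{\tau_2}f'^2$. The added path contributes at most the same amount.

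For $\delta\le1/3$, let $f$ rise linearly from $0$ at $\tau_2-\delta$ to $1$ at $\tau_2$. Then $\mathcal E(f)\le2/\delta$, and $\|f\|^2\le24\delta$ because $\tau_2$ is good. In particular $C(N_0)\le6$. If $\phi$ is the potential of $N_0$, then $\phi-f$ vanishes at the terminals and has energy $\mathcal E(f)-\mathcal E(\phi)\le2/\delta$. For $T\ge1$, taking $\delta=T^{-1/2}/3$ yields
$$\sum_\lambda\min(\lambda,T)\|P_\lambda\phi\|^2\le2T\|f\|^2+2\mathcal E(\phi-f)=O(\sqrt T).$$
The same argument at $\tau_1$ applies to $\bar\phi$. Hence $\sum_\lambda\min(\lambda,T)|\nu_\lambda|=O(\sqrt T)$.

Let $y_0$ be the transfer function of $N_0$, and expand $y_0(E)/E$ for $E\in[T,2T]$ by the last expression in (4). The term $C/E$ and the terms with $\lambda>4T$ total $O(T^{-1/2})$. The remaining terms have $\sum\lambda|\nu_\lambda|=O(\sqrt T)$. By (6),
$$\frac1T\int_T^{2T}|y_0(E)/E|^{1/2}\,dE=O(T^{-1/4}).\tag{7}$$

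*Step 2: doubling.* Set $\gamma_k=(2^k+1)/8$ and $p_k=1/(2k+2)$. We choose $\theta_k\in[1,2]$ and set $N_{k+1}=N_k*\theta_kN_k$, so that the transfer functions $y_k$ satisfy
$$\int_{2^k}^\infty f_k(E)^{p_k}\frac{dE}E=O(1),\qquad f_k(E):=E^{\gamma_k-1}|y_k(E)|,\qquad 0\le k\le12.\tag{8}$$
The case $k=0$ follows by summing (7) over dyadic $T$. For the inductive step, (5) and $\gamma_{k+1}=2\gamma_k-1/8$ give
$$f_{k+1}(E)=\theta_k^{\gamma_k}\cdot f_k(E)f_k(E/\theta_k)\cdot E^{7/8}|\Gamma(E)|.$$

Take norms on $[2^{k+1},\infty)$ with respect to $dE/E$. By Fubini's theorem,
$$\int_1^2\int_{2^{k+1}}^\infty\big(f_k(E)f_k(E/\theta)\big)^{p_k}\frac{dE}{E}\frac{d\theta}\theta\le\Big(\int_{2^k}^\infty f_k^{p_k}\frac{dE}E\Big)^2.$$
So some $\theta_k$ makes the middle factor $O(1)$ in $L^{p_k}$. For every $\theta_k$, the last factor is $O(1)$ in $L^{1/2}$: by (5) and (6), the interval $[T,2T]$ contributes $O(T^{-1/16})$ to the integral. Hölder's inequality with $1/p_{k+1}=1/p_k+2$ proves (8) for $k+1$.

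*Step 3: a pointwise bound.* Let $y$ be the transfer function of $\theta N_{12}$, for any $\theta\in[1,2]$. Since $(\gamma_{12}-1)p_{12}>19$, equation (8) gives
$$\int_{2^{13}}^\infty E^{18}|y(E)|^{1/26}\,dE=O(1).\tag{9}$$
We claim that for $E$ above an absolute constant,
$$\operatorname{dist}(E,\operatorname{spec}\theta N_{12})\ge E^{-3}\quad\Longrightarrow\quad|y(E)|\le E^{-4}.\tag{10}$$
Under this hypothesis, $y'(z)=\sum_\lambda\lambda^2\nu_\lambda/(\lambda-z)^2$ is $O(E^8)$ on $[E,E+E^{-13}]$, because the total mass is $O(1)$. If $|y(E)|>E^{-4}$ and $E$ is large, then $|y|\ge E^{-4}/2$ throughout this interval. The interval then contributes $\Omega(E^4)$ to (9), a contradiction.

*Step 4: removing resonances.* For any network, $\operatorname{tr}M^{-1}=\sum_im_iR_i$, where $R_i$ is the effective resistance from $i$ to the terminals. Each of our networks has total mass $O(1)$ and a spanning path of resistance $O(1)$. So each has $\sum1/\lambda=O(1)$.

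For eigenvalues $\lambda\ge E_1$ and $\mu$ of $N_{12}$, discard those $\theta$ with $|\lambda-\theta\mu|<\lambda^{-2}$. The discarded set has measure at most $\sum_{\lambda,\mu}2\lambda^{-2}\mu^{-1}=O(1/E_1)$. For a large constant $E_1$, some $\theta\in[1,2]$ remains. Put $N_{13}=N_{12}*\theta N_{12}$. By this choice, every $E$ above an absolute constant is at distance at least $E^{-3}$ from the spectrum of one of the two halves.

Let $\lambda$ be such an eigenvalue of $N_{13}$, and suppose it is far from the spectrum of the first half. Let $v$ be any unit eigenvector for $\lambda$. Solving the eigenvalue equation on the interior of the first half gives $\langle b,v\rangle=v(o)\,y_{12}(\lambda)$. Since $|v(o)|\le1$ and $b=M\phi$, the bound (10) gives $\|P_\lambda\phi\|\le\lambda^{-5}$. If $\lambda$ is far from the spectrum of the second half instead, then likewise $\|P_\lambda\bar\phi\|\le\lambda^{-5}$. Therefore $N_{13}$ satisfies
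$$\chi:=\sum_\lambda\lambda^4\|P_\lambda\phi\|\|P_\lambda\bar\phi\|=O(1).$$
Indeed, the large eigenvalues contribute $O(\sum1/\lambda)$, and the others contribute at most a constant times the total mass.

*Step 5: returning to a simple graph.* In each of the $2^{13}$ sections, undo the merging of Step 1 without restoring the deleted loops. Attach the added path to that section's original terminals, and combine parallel edges by adding conductances.

Each junction now corresponds to a set of at most $n$ vertices. Pad it to exactly $n$ and connect it by a path of new *stiff* edges. Connect the two end sets, which contain $s$ and $t$, by stiff paths as well. Give every interior vertex mass $1/n$. The result is a simple graph with $O(n)$ vertices and $O(d)$ edges, and contracting its stiff edges recovers $N_{13}$.

We choose the stiff conductances by uncontracting one edge at a time. Let $N_W$ be obtained from the current network $N$ by uncontracting one edge with conductance $W$. We claim that
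$$\limsup_{W\to\infty}\chi(N_W)\le\chi(N).\tag{11}$$

Identify the functions on $N$ that vanish at the terminals, isometrically, with such functions on $N_W$ that agree at the two ends of the new edge. The operator $M_W$ depends on $W$ through a rank-one term, so the Sherman–Morrison formula gives $M_W^{-1}\to M^{-1}\oplus0$. The potential of $N_W$ converges to the lift of the potential of $N$, because every limit point is constant on the new edge and minimizes the energy.

Thus one simple eigenvalue $\Lambda$ tends to infinity. The other eigenvalues converge to those of $N$, and their projections, grouped by limit, converge too. By Cauchy–Schwarz, their contribution to $\chi(N_W)$ has limit superior at most $\chi(N)$.

The terminals are at distance at least $2^{13}$, so $\sum_\lambda\lambda^5\nu_\lambda=\langle b,M_W^3c\rangle=0$. Hence $\Lambda^5\nu_\Lambda$ stays bounded. As $\Lambda$ is simple, its contribution to $\chi(N_W)$ equals $\Lambda^4|\nu_\Lambda|$, which tends to zero. This proves (11).

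We can therefore take every stiff conductance to be at least $h(F(\mathcal H))$ while increasing $\chi$ by at most $1$ in total. Call the resulting graph $\mathcal H_*$. Any $s$–$t$ cut either contains a stiff edge or induces an $s$–$t$ cut of some copy of $\mathcal H$, in which no conductance has decreased. So $F(\mathcal H_*)\ge F(\mathcal H)$.

Finally, change all masses from $1/n$ to $1$. By (4), the poles become $\lambda/n$ and the coefficients $\beta$ become $\lambda^2\nu_\lambda/n$. The sum in (2) is thus $n^{-i-1}\sum_\lambda\lambda^{i+2}|\nu_\lambda|$. This is $O(n^{-i-1})$, since $\lambda^{i+2}\le1+\lambda^4$. ∎

### C.2 Realization and Balancing

**Proof of Lemma 6.** Put $a=5A$ and $\Lambda=10a$. Split $\beta_j=\beta_j^+-\beta_j^-$ into positive and negative parts. Define a probability measure and its transform by
$$\pi=\sum_j\frac{\beta_j^+}{2a^2}\delta_{\lambda_j}+\pi_0\delta_\Lambda,\qquad\Gamma(z)=\int\frac{d\pi(\lambda)}{\lambda-z}.$$
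By (2), the normalizing weight satisfies $1/2\le\pi_0\le1$, and
$$\frac1{2\Lambda}\le\Gamma(0)\le\frac1{5a},\qquad\Gamma'(0)=O(n),\qquad\operatorname{Var}\pi\le\int(\lambda-\Lambda)^2d\pi\le\frac{51A}n.$$

Consider multiplication by $\lambda$ on $L^2(\pi)$. Diagonalize its compression to the orthogonal complement of the constants. A Schur complement then gives
$$\frac1{\Gamma(z)}=\omega-z-\sum_i\frac{\xi_i^2}{\mu_i-z},\tag{12}$$
with at most $An$ terms, all $\xi_i,\mu_i>0$, and $\sum_i\xi_i^2=\operatorname{Var}\pi$. Consequently
$$\sum_i\xi_i\le8A,\qquad\omega-\sum_i\frac{\xi_i^2}{\mu_i}\ge5a,\qquad1+\sum_i\frac{\xi_i^2}{\mu_i^2}=\frac{\Gamma'(0)}{\Gamma(0)^2}=O(n).$$

Create a hub vertex $o$. For each $i$, create $n_i=\lceil\xi_i^2/\mu_i^2\rceil$ vertices. Join each of them to $o$ with conductance $\xi_i/\sqrt{n_i}$, and to $t$ with conductance $\mu_i-\xi_i/\sqrt{n_i}\ge0$, omitting edges of conductance zero. This uses $O(n)$ vertices. Since $\sqrt{n_i}\le\xi_i/\mu_i+1$,
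$$q:=\omega-\sum_i\xi_i\sqrt{n_i}\ge5a-8A>2a.$$

For $x\in\{a,2a\}$, complete this to a graph $X_x$ by joining $o$ to $s$ with conductance $x$ and to $t$ with conductance $q-x$. The interior block $M$ does not depend on $x$, and (12) shows that $[(M-z)^{-1}]_{oo}=\Gamma(z)$. Also $b=x\mathbf e_o$ and $c=M\mathbf 1-x\mathbf e_o$. The transfer function of $X_x$ is therefore
$$y_x(z)=x\,\mathbf e_o^\top(M-z)^{-1}M\mathbf 1-x^2\,\Gamma(z).$$
It follows that
$$2y_a=y_{2a}+2a^2\Gamma=y_{2a}+y_*+\sum_j\frac{\beta_j^-}{\lambda_j-z}+\frac{2a^2\pi_0}{\Lambda-z}.\tag{13}$$

Any fraction $\beta/(\lambda-z)$ with $\beta,\lambda>0$ is the transfer function of $m=\lceil4\beta/\lambda^2\rceil$ parallel two-edge paths. Just choose the two conductances on each path to have sum $\lambda$ and product $\beta/m$. By (2) with $i=-2$, the fractions in (13) need $O(n)$ such paths in total.

Let $\mathcal N^-$ be two copies of $X_a$ in parallel. Let $\mathcal N^+$ be $X_{2a}$, $\mathcal H_*$ and these paths in parallel. Their transfer functions agree by (13). ∎

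**Proof of Lemma 7.** Let $M_\pm,b_\pm,c_\pm$ belong to $\mathcal N^\pm$, let $y$ be the common transfer function, and put $q_\pm=b_\pm+c_\pm$. Both new graphs have interior block $M_+\oplus M_+\oplus M_-\oplus M_-$. Adding the responses of their four parts gives, for both, $\Sigma_{st}=-2y$ and
$$\Sigma_{ss}=\Sigma_{tt}=2y+\sum_\pm\big(\mathbf 1^\top q_\pm-q_\pm^\top(M_\pm-z)^{-1}q_\pm\big).$$
Lemma 2 applies. ∎

**Proof of Theorem 4.** Rescale the encoding, and hence all conductances, so that $w=K$. Apply Lemmas 5, 6 and 7. The graph $\mathcal G^+$ contains $\mathcal H_*$. In $\mathcal G^-$, cut the two source edges of $\mathcal N^-$ and the two corresponding edges of its reversal. The hanging parts carry no flow. Any sufficiently large absolute constant $K\ge5A$ works. ∎

### C.3 The Optimal Ratios

**Proof of Theorem 8.** Let $\rho$ be attainable, and let $\mathcal H$ have at most $1/K$ times the permitted size. Choose $\kappa$ to include the capacities of the pair from Theorem 4. Lemma 1 gives $F(\mathcal G^+)\le\rho F(\mathcal G^-)$. Thus
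$$C(\mathcal H)\le w/K\quad\Longrightarrow\quad F(\mathcal H)\le4\rho\,g(w).\tag{14}$$
Part 4 follows from Lemma 3 and the concavity bound $g(KC)\le Kg(C)$. In the other parts we may assume that $n$ or $d$ is large.

*Part 1.* Take a path with $D=\lfloor n/K\rfloor-1$ edges of conductance $D/K$. With $w=1$, (14) gives $D/K\le4\rho$.

*Part 2.* Put $D=\lfloor d/K\rfloor$. The same kind of path gives $g(D/K)\le4\rho g(1)$. Next take $D'=\lfloor D/K^2\rfloor$ parallel two-edge paths with unit conductances. With $w=D/K$, they give $D'g(1)\le4\rho g(D/K)$. Hence $16\rho^2\ge D'$.

*Part 3.* Put $D=\lfloor n/(4K)\rfloor$ and $J=\lfloor\frac14\log_2D\rfloor$. Let $\ell_0$ be the largest power of two with $8(2J+1)\ell_0^3\le D/K$, so that $\ell_0=\Theta((n/\log n)^{1/3})$. For $|i|\le J$, the numbers $\ell_i=2^i\ell_0$ are integers in $[1,D/2]$.

Fix $w>0$. Take the vertices $-D,\dots,2D$, and join two of them with conductance $8^{-i}w$ if their distance lies in $[\ell_i,2\ell_i)$. Join $s$ to all vertices $x\le0$, and $t$ to all vertices $x\ge D$, with capacities large enough not to restrict the flow described below.

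Use the test function that falls linearly from $1$ to $0$ on $[0,D]$ and is constant on either side. At most $2D$ edges of each length $\ell$ contribute, each with a difference of at most $\ell/D$. So
$$C\le\sum_{|i|\le J}\ell_i\cdot2D\cdot(2\ell_i/D)^2\cdot8^{-i}w=8(2J+1)\ell_0^3w/D\le w/K.$$

The edges of length $\ell$ contain $\ell$ disjoint paths from $\{x\le0\}$ to $\{x\ge D\}$, one in each residue class. Summing over all lengths and applying (14) gives
$$\ell_0^2\sum_{|i|\le J}4^i\,g(8^{-i}w)\le4\rho\,g(w).$$

Put $\zeta_j=4^jg(8^{-j})$, and choose $w=8^{-j}$, where $j$ minimizes $\zeta_j$ over $0\le j\le J$. Then
$$4\rho\,\zeta_j\ge\ell_0^2\sum_{|i|\le J}\zeta_{j+i}\ge\ell_0^2(J+1)\zeta_j .$$
Therefore $\rho=\Omega(n^{2/3}\log^{1/3}n)$. ∎

## D Proofs for Section 6

**Proof of Lemma 9.** Let both $Q_0^\pm$ be the two-edge path, and set
$$p^+=(0,2,2,2,2,2,2,4),\qquad p^-=(1,1,1,1,3,3,3,3).$$
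Build $Q_{k+1}^\pm$ from $s$, $t$ and eight new vertices. Join the $i$-th new vertex to $s$ by $p_i^\pm$ copies of $Q_k^\pm$, and to $t$ by $4-p_i^\pm$ copies. These graphs are simple. Each step multiplies the edge count by $32$. It multiplies the maximum flow by $\sum_i\min(p_i^\pm,4-p_i^\pm)$, which is $12$ or $8$.

Suppose $Q_k^+$ and $Q_k^-$ share an interior determinant $D(z)=\det(M-z)$ and a response matrix with $\Sigma_{ss}=\Sigma_{tt}=\sigma$ and $\Sigma_{st}=-y$. This holds for $k=0$. Each of the four vectors $p^\pm$ and $4-p^\pm$ has sum $16$ and sum of squares $40$. Eliminate the interiors of the copies and then the eight new vertices. For both signs, the new determinant is $D^{32}(4\sigma-z)^8$, and the new response is
$$\Sigma_{ss}=\Sigma_{tt}=16\sigma-\frac{40y^2}{4\sigma-z},\qquad\Sigma_{st}=-\frac{24y^2}{4\sigma-z}.$$
Induction and Lemma 2 finish the proof. ∎

**Proof of Lemma 10.** The inputs form a compact set on which $F$ is continuous. The Gram matrix $Z_0Z_0^\top$ determines every conductance, and hence every capacity. It also determines all linear relations among $\psi$ and the columns of $B$, and hence all $s$–$t$ flows. So it determines $F$. By compactness, $F$ is a continuous function of the Gram matrix, and it is uniformly within $\epsilon$ of a polynomial in the Gram entries.

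Write $z_i$ for the rows of $Z$. A layer with $W^V=\mathbf e_i\mathbf e_p^\top$, $(W^Q)^\top W^K=\mathbf e_q\mathbf e_r^\top$ and $W^R=0$ adds $\langle z_p,z_q\rangle z_r$ to $z_i$. Starting from the row $\mathbf e_s^\top$ and using fresh zero rows, such layers produce each monomial times $\mathbf e_s^\top$. A final $W^R$ forms the required linear combination. ∎
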